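# How Much Penalty Does a Metric Based on the Efficient Determination Criterion Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Partition Markov models are fitted by merging parts of the state space that are close under a dissimilarity derived from the efficient determination criterion (EDC). This dissimilarity, a multiple of the log-likelihood $G$ lost in the merger, has been stated to be a metric, but it violates the triangle inequality. We ask how large a correction, depending only on the numbers $N,N'$ of visits to the two parts, is needed to obtain a metric. Charging each part a penalty $c\ln N$ leads to the angle $\arccos[(2\sqrt{NN'}/(N+N'))^{c}e^{-\beta G}]$, where $\beta>0$ is a fixed scale. On an alphabet of $q\ge2$ letters, we prove that this angle satisfies the triangle inequality for all orders and samples if and only if $c\ge 1/2$, whatever the value of $q$. It is always an angle between unit vectors of a Hilbert space if and only if $c\ge(q-1)/2$, the coefficient of the Bayesian information criterion (BIC). Among continuous corrections depending only on $N/N'$, we determine all those with the second property, and the BIC correction is the smallest. For $\beta=1$, no nonnegative penalty sequence improves on either constant. The main tool is an exact representation of the exponentiated BIC, with each part charged for its own visits, as a marginal likelihood under an improper prior on substochastic transition vectors.

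**Keywords:** partition Markov models; Bayesian information criterion; Jensen–Shannon divergence; positive definite kernels

## 1. Introduction

This article studies the geometry behind the estimation of partition Markov models [1] by the efficient determination criterion [2]. Our starting point is the EDC-based dissimilarity of García, González-López and Gomez Sanchez [3]. We first fix the notation, and then describe the question and the earlier work.

Let $(X_t)$ be a Markov chain of order $o<\infty$ on an alphabet $\Delta$ with $q\ge2$ letters. Its state space is $\Omega=\Delta^o$, and its transition probabilities are $P(a|s)$.

**Definition 1.** *A partition $\mathcal P=\{\Gamma_1,\dots,\Gamma_{|\mathcal P|}\}$ of $\Omega$ is good if $P(\cdot|s)$ is the same for all the states $s$ of each part. The minimal partition is the coarsest good partition.*

Given a sample $x_1^n$, let $N_n(\Gamma,a)$ be the number of times that a state of $\Gamma$ is followed by the letter $a$. The *count vector* of $\Gamma_i$ is $u_i=(N_n(\Gamma_i,a))_{a\in\Delta}$, and its *size* is $N_i=\sum_aN_n(\Gamma_i,a)$. Parts that are never visited are disregarded throughout. For a nonzero $u\in[0,\infty)^q$, write

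$$|u|=\sum_a u_a,\qquad \hat u=\frac{u}{|u|},\qquad \ell(u)=\sum_a u_a\ln \hat u_a,$$

with $0\ln0=0$. The criterion is

$$\mathrm{EDC}(x_1^n,\mathcal P)=\sum_i\ell(u_i)-\gamma\Big(\frac{(q-1)|\mathcal P|}{\alpha}\Big)w_n,$$

where $\alpha>0$, $\gamma$ is strictly increasing and $w_n>0$. The BIC corresponds to $\gamma(x)=x$ and $w_n=\ln n$, and Schwarz's constant [4] is $\alpha=2$. By [5], maximizing the EDC is strongly consistent for the minimal partition when

$$w_n/n\to0\quad\text{and}\quad w_n/\ln\ln n\to\infty. \tag{1}$$

**Definition 2** ([3])**.** *Let $G(u,u')=\ell(u)+\ell(u')-\ell(u+u')$. For a good partition $\mathcal P$, put*

$$\delta_{\mathcal P}(i,j)=v_nG(u_i,u_j),\qquad v_n^{-1}=w_n\Big[\gamma\Big(\frac{(q-1)|\mathcal P|}{\alpha}\Big)-\gamma\Big(\frac{(q-1)(|\mathcal P|-1)}{\alpha}\Big)\Big].$$

The function $G$ is continuous, nonnegative and homogeneous of degree one, and it vanishes exactly when $\hat u=\hat u'$. Merging $\Gamma_i$ and $\Gamma_j$ increases the EDC if and only if $\delta_{\mathcal P}(i,j)<1$ ([3], Theorem 2).

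Theorem 3 of [3], following the BIC case in [1], states that $\delta_{\mathcal P}$ is a metric. This is not correct. Step (2) of its proof replaces coefficients by a lower bound in a sum whose terms have both signs. Proposition 2 below shows that no increasing transformation repairs the statement, because $\delta_{\mathcal P}$ puts parts of different sizes at distance zero although other parts can tell them apart.

This suggests our question. *How much must be charged for a difference in size before the EDC comparison of parts becomes a metric?*

The answer has two thresholds. A penalty $\frac12\ln N$ per part gives the triangle inequality on every alphabet (Theorem 3). The BIC penalty $\frac{q-1}{2}\ln N$ places all the parts on the unit sphere of a Hilbert space (Theorems 1 and 2). Neither coefficient can be lowered, even by irregular nonnegative penalty sequences (Theorem 4). Thus Schwarz's constant, which is irrelevant to consistency, is the exact threshold of a finite-sample positivity property.

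The closest earlier results concern the Jensen–Shannon divergence, of which $G$ is a count-weighted version. For equal sizes, $\sqrt G$ is a metric [6] and embeds in a Hilbert space [7], and larger powers are not metrics [8]. For unequal sizes, the same merge cost occurs in channel quantization, where Kartowsky and Tal [9] work without a triangle inequality. Martins et al. [10] obtain positive definite kernels by combining the weighted divergence with the entropy of the weights. The corresponding Hilbertian correction of $G$ is $(N+N')(\ln2-H)$, where $H$ is the entropy of $(N,N')/(N+N')$. It grows linearly in the counts, and so overwhelms every penalty satisfying (1). The corrections found here stay bounded when $N/N'$ stays away from $0$ and $\infty$.

Several of our tools have precedents. The Gaussian limit of our kernel is a known nonstationary covariance [11], and the Fourier argument for necessity in Theorem 2 is of the kind used for the Gneiting class [12]. Theorem 1 starts from the Krichevsky–Trofimov mixture [13] and classical integrals for the digamma function. Complete monotonicity of multinomial probabilities along a ray is proved in [14], whereas we need a representation jointly in all the counts. Barron, Roos and Watanabe [15] represent maximized likelihoods as mixtures with possibly signed weights that depend on the sample size. The two-letter reduction in Theorem 3 is in the spirit of Harremoës and Vajda [16], who treat two distributions rather than three.

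Section 2 contains the results and their proofs. Section 3 illustrates them on the dengue data of [3], and Section 4 concludes.

## 2. Size Corrections of the Efficient Determination Criterion

We say that a property holds *always* if it holds for every order, every chain on $\Delta$, every sample of positive probability and every good partition. The first proposition shows that this amounts to holding for all finite families of nonzero integer vectors.

**Proposition 1.** *Let $u_1,\dots,u_m$ be nonzero vectors of nonnegative integers indexed by $\Delta$. If $o\ge3$ and $q^{o-3}\ge m$, there are a word and $m$ states of $\Delta^o$ whose count vectors in that word are $u_1,\dots,u_m$.*

**Proof.** Call two of the letters $0$ and $1$. Choose distinct states $s_1,\dots,s_m$ that begin with $10$ and end with $1$. Concatenate the blocks $0^os_ia$, using each one $(u_i)_a$ times. A window of length $o$ that begins and ends with $1$ cannot cross a run $0^o$, so it lies within some $s_ia$. It cannot start at the second letter of $s_i$, which is $0$. Hence the states $s_i$ occur only where they were placed. □

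The partition into single states is good for every chain, and the word has positive probability whenever the initial and transition probabilities are positive. We can now see why a correction is needed.

**Proposition 2.**

*i. If $f$ is strictly increasing and $f(0)=0$, then $f(\delta_{\mathcal P})$ does not always satisfy the triangle inequality.*

*ii. Let the chain be irreducible on $\Omega$ and let $\mathcal P$ be good. Suppose that $\Gamma_1,\Gamma_2$ have the same transition law and stationary probabilities $P(\Gamma_1)<P(\Gamma_2)$, and that $\Gamma_3$ has a different law. Then, eventually almost surely,*

$$\delta_{\mathcal P}(2,3)>\delta_{\mathcal P}(2,1)+\delta_{\mathcal P}(1,3).$$

**Proof.** i. Take $u_1=(1,0)$, $u_2=(2,0)$ and $u_3=(0,1)$, padded with zeros. Then $G(u_1,u_2)=0$, while $G(u_1,u_3)=\ln4<\ln(27/4)=G(u_2,u_3)$.

ii. By the ergodic theorem, $u_i/n\to\bar u_i$, where $\bar u_2=\lambda\bar u_1$ with $\lambda>1$. Thus $G(\bar u_1,\bar u_2)=0$. The derivative of $t\mapsto G(t\bar u_1,\bar u_3)$ is $|\bar u_1|$ times the relative entropy of the law of $\Gamma_1$ with respect to the pooled law, and it is positive. So $G(\bar u_2,\bar u_3)>G(\bar u_1,\bar u_3)$. Continuity and homogeneity finish the proof. □

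**Definition 3.** *A size correction is a symmetric function $h(N,N')>0$ of two positive integers with $h(N,N)=1$. For a fixed $\beta>0$, put*

$$K(i,j)=h(N_i,N_j)\,e^{-\beta G(u_i,u_j)},\qquad \theta(i,j)=\arccos K(i,j).$$

*i. The correction is metric if, always, $K\le1$ and $\theta$ satisfies the triangle inequality.*

*ii. It is spherical if the matrix $K$ is always positive semidefinite.*

For a spherical correction, $\theta$ is the angle between unit vectors attached to the parts. Hence a spherical correction is metric.

Corrections arise from the criterion itself when each part is charged for its own visits. Given a sequence $\mathrm{pen}(N)$, score a partition by $\sum_iS(u_i)$, where $S(u)=\ell(u)-\mathrm{pen}(|u|)$. The odds in favor of a merger are $\Lambda(u,u')=\exp\{S(u+u')-S(u)-S(u')\}$. Normalizing them as a correlation gives

$$\frac{\Lambda(u_i,u_j)}{\sqrt{\Lambda(u_i,u_i)\Lambda(u_j,u_j)}}=h_{\rm pen}(N_i,N_j)\,e^{-G(u_i,u_j)}, \tag{2}$$

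where

$$h_{\rm pen}(N,N')=\exp\{\tfrac12\mathrm{pen}(2N)+\tfrac12\mathrm{pen}(2N')-\mathrm{pen}(N+N')\}.$$

A penalty that is the same for all the parts gives $h=1$. The penalty $c\ln N$ gives $h=b^c$, where

$$b(N,N')=\frac{2\sqrt{NN'}}{N+N'}.$$

For $c=(q-1)/\alpha$ and an irreducible chain, this score differs from the BIC by an almost surely bounded term, since each $N_i/n$ has a positive limit. We write

$$c_q=\frac{q-1}{2}.$$

The following representation is the source of all our positive results. We use the notation $p^u=\prod_ap_a^{u_a}$.

**Theorem 1.** *Let $\mathrm{pen}$ be a differentiable function on $(0,\infty)$ with*

$$\mathrm{pen}'(x)=\int_0^\infty e^{-xt}\rho(t)\,dt,\qquad \rho(t)\ge\min\{c_q,1/t\}.$$

*Then there is a positive measure $\mu$ on $\{p\in[0,1]^q:\sum_ap_a\le1\}$ such that*

$$e^{\ell(u)-\mathrm{pen}(|u|)}=\int p^u\,d\mu(p)\qquad\text{for all nonzero }u\in[0,\infty)^q. \tag{3}$$

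*In particular, this holds for $\mathrm{pen}(x)=c\ln x$ with $c\ge c_q$.*

**Proof.** Put

$$A(x)=\frac{x^xe^{-x}}{\Gamma(x+1/2)},\qquad B(x)=\frac{\Gamma(x+q/2)\,e^{x}}{x^x}\,e^{-\mathrm{pen}(x)},$$

with $A(0)=A(0+)=1/\sqrt\pi$. For $N=|u|$, we have the identity

$$e^{\ell(u)-\mathrm{pen}(N)}=\frac{\prod_a\Gamma(u_a+1/2)}{\Gamma(N+q/2)}\;B(N)\prod_aA(u_a). \tag{4}$$

Let $\psi=\Gamma'/\Gamma$. The integrals of Gauss and Frullani give, for $x,y>0$,

$$\psi(y)-\ln x=\int_0^\infty\Big(\frac{e^{-xt}}{t}-\frac{e^{-yt}}{1-e^{-t}}\Big)dt.$$

Consequently,

$$-(\ln A)'(x)=\int_0^\infty e^{-xt}\Big(\frac1t-\frac1{2\sinh(t/2)}\Big)dt,$$

$$-(\ln B)'(x)=\int_0^\infty e^{-xt}\Big(\rho(t)-\frac1t+\frac{e^{-c_qt}}{2\sinh(t/2)}\Big)dt.$$

The first bracket is positive, because $2\sinh(t/2)>t$. The second is clearly positive where $\rho(t)\ge1/t$. Where $\rho(t)\ge c_q$, consider the function

$$r\longmapsto r-\frac1t+\frac{e^{-rt}}{2\sinh(t/2)}.$$

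It is increasing for $r\ge0$, again because $2\sinh(t/2)>t$. At $r=1/2$ it equals $\frac12\coth(t/2)-1/t>0$. As $c_q\ge1/2$, the second bracket is positive here too.

If $f>0$ and $-(\ln f)'$ is completely monotone, then $f$ is completely monotone, by induction from $-f'=-(\ln f)'f$. Bernstein's theorem ([17], Theorem 1.4) says that a completely monotone function is the Laplace transform of a positive measure on $[0,\infty)$. We thus get positive measures $\nu_A,\nu_B$ on $(0,1]$ with

$$A(x)=\int y^x\,d\nu_A(y),\qquad B(x)=\int r^x\,d\nu_B(r)\qquad(x>0).$$

The first formula also holds at $x=0$, by monotone convergence. The gamma quotient in (4) is the Dirichlet integral $\int\xi^u\prod_a\xi_a^{-1/2}\,d\xi$ over the simplex.

Take the product of this Dirichlet measure, $\nu_B$ and $q$ copies of $\nu_A$. Let $\mu$ be its image under $p_a=r\,y_a\,\xi_a$. Then $\sum_ap_a\le1$, and (4) becomes (3). The penalty $c\ln x$ corresponds to $\rho\equiv c$. □

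**Corollary 1.** *Let $c\ge c_q$ and $\beta>0$. There are unit vectors $\phi_u$ in a Hilbert space, indexed by the nonzero $u\in[0,\infty)^q$, with*

$$\langle\phi_u,\phi_{u'}\rangle=b(|u|,|u'|)^c\,e^{-\beta G(u,u')}.$$

**Proof.** Take $\mu$ for $\mathrm{pen}(x)=c\ln x$. By (3), the inner product of $p^{\beta u}$ and $p^{\beta u'}$ in $L^2(\mu)$ is $e^{\beta\ell(u+u')}(\beta|u+u'|)^{-c}$. Normalize these functions, using $\ell(2u)=2\ell(u)$. □

For the converse statements we need two families of test vectors. The first comes from the Gaussian approximation of $G$.

**Proposition 3.** *Fix $\beta>0$, numbers $\sigma_i>0$ and points $y_i\in\mathbb R^{q-1}$, for finitely many $i$. Let $L\to\infty$ along a sequence, and let $N_i$ be integers with $N_i/L\to1/\sigma_i$. Then there are count vectors $u_i$ of sizes $N_i$ such that*

$$\beta G(u_i,u_j)\to\frac{\|y_i-y_j\|^2}{\sigma_i+\sigma_j}.$$

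**Proof.** Identify $\mathbb R^{q-1}$ isometrically with the vectors of $\mathbb R^q$ whose coordinates sum to zero, and let $\bar e$ be the uniform law. By rounding, choose $u_i$ of size $N_i$ with

$$\hat u_i=\bar e+\sqrt{2/(q\beta L)}\;y_i+O(1/L).$$

For $u=u_i$ and for $u=u_i+u_j$, Taylor's formula gives

$$\ell(u)=-|u|\ln q+\frac q2|u|\,\|\hat u-\bar e\|^2+O(L^{-1/2}).$$

Hence

$$G(u_i,u_j)=\frac q2\,\frac{N_iN_j}{N_i+N_j}\,\|\hat u_i-\hat u_j\|^2+O(L^{-1/2}),$$

and the limit follows. □

The second family places a smaller part at the center of a regular simplex of larger ones.

**Proposition 4.** *Fix $\beta>0$, an integer $1\le r\le q-1$ and $0\le c<r/2$. Suppose either that the correction $h$ makes $K$ positive semidefinite on every $r+2$ count vectors, or that $r=1$ and $h$ is metric. Then there is $\epsilon\in(0,1)$ such that, for all large integers $M$,*

$$h(N,N')<b(N,N')^c,\qquad\text{where }N=\lfloor(1-\epsilon)M/2\rfloor,\quad N'=M-N.$$

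**Proof.** Put $X=r\epsilon(1-\epsilon)/2$ and $Y=(r+1)\epsilon$. Let $y_0=0$ and $\sigma_0=(1+\epsilon)/2$. Let $y_1,\dots,y_{r+1}$ be the vertices of a regular simplex centered at $0$, with $\|y_i\|^2=X$, and let $\sigma_i=(1-\epsilon)/2$ for $i\ge1$. Then $\|y_i-y_j\|^2=2X(r+1)/r$ for distinct $i,j\ge1$.

Apply Proposition 3 with $L=(1-\epsilon^2)M/4$. It gives $u_0$ of size $N$ and $u_1,\dots,u_{r+1}$ of size $N'$ with

$$\beta G(u_0,u_i)\to X,\qquad\beta G(u_i,u_j)\to Y\qquad(i,j\ge1,\ i\ne j).$$

Under the first hypothesis, the Cauchy–Schwarz inequality gives

$$\Big(\sum_{i\ge1}K(0,i)\Big)^2\le\sum_{i,j\ge1}K(i,j).$$

Under the second, all the angles lie in $[0,\pi/2]$, so

$$K(1,2)\ge\cos\big(\theta(0,1)+\theta(0,2)\big)\ge2K(0,1)K(0,2)-1.$$

In both cases,

$$\limsup_{M\to\infty}h(N,N')^2\le e^{2X}\,\frac{1+re^{-Y}}{r+1}=\exp\Big\{-\frac r2\epsilon^2+O(\epsilon^3)\Big\}.$$

On the other hand, $b(N,N')^{2c}\to(1-\epsilon^2)^c=\exp\{-c\epsilon^2+O(\epsilon^4)\}$. Since $c<r/2$, any small enough $\epsilon$ works. □

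We call $h$ a *ratio correction* if it is the restriction of a positive continuous function on $(0,\infty)^2$ that depends only on $N/N'$. The spherical ones can be described completely.

**Theorem 2.** *Fix $\beta>0$.*

*i. A ratio correction $h$ is spherical if and only if $h/b^{c_q}$ is a positive semidefinite kernel on $(0,\infty)$. In that case $h\le b^{c_q}$, so $b^{c_q}$ gives the smallest angles among the spherical ratio corrections.*

*ii. For $c\ge0$, the correction $b^c$ is spherical if and only if $c\ge c_q$. If $c<c_q$, positive semidefiniteness already fails on some $q+1$ parts.*

**Proof.** i. Sufficiency follows from Corollary 1 and the Schur product theorem.

For necessity, let $d=q-1$. Note that $h(1/\sigma,1/\sigma')=h(\sigma,\sigma')$, by symmetry and scale invariance. By Propositions 1 and 3, the continuous kernel

$$h(\sigma,\sigma')\exp\Big\{-\frac{\|y-y'\|^2}{\sigma+\sigma'}\Big\}$$

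is positive semidefinite on $(0,\infty)\times\mathbb R^d$. Take real numbers $z_i$, positive numbers $\sigma_i$ and a cube $Q$ of side $R$. Passing to the limit in Riemann sums gives

$$0\le\sum_{i,j}z_iz_j\,h(\sigma_i,\sigma_j)\,R^{-d}\int_Q\int_Qe^{-\|y-y'\|^2/(\sigma_i+\sigma_j)}\,dy\,dy'.$$

As $R\to\infty$, the normalized double integral tends to $(\pi(\sigma_i+\sigma_j))^{d/2}$. So the kernel $h(\sigma,\sigma')(\sigma+\sigma')^{d/2}$ is positive semidefinite. Multiplying it by $(4\sigma\sigma')^{-d/4}$ preserves this property and produces $h/b^{c_q}$. This last kernel equals $1$ on the diagonal, and hence is at most $1$.

ii. Use Corollary 1, and Proposition 4 with $r=q-1$. □

The threshold in Theorem 2 grows with the alphabet. The next theorem shows that the threshold for the triangle inequality does not.

**Theorem 3.** *Fix $\beta>0$ and $c\ge0$. For every $q\ge2$, the correction $b^c$ is metric if and only if $c\ge1/2$. In that case $\theta(i,j)=0$ if and only if $u_i=u_j$.*

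**Proof.** Necessity is Proposition 4 with $r=1$. For $c>0$, we have $\theta(i,j)=0$ exactly when $N_i=N_j$ and $\hat u_i=\hat u_j$, which gives the last assertion.

Let $c\ge1/2$. We prove the triangle inequality for all nonzero real vectors with nonnegative entries. For $q=2$, it follows from Corollary 1. For general $q$, we show that a worst violation would use only two letters.

Suppose that

$$E=\theta(1,3)-\theta(1,2)-\theta(2,3)$$

is positive for some triple. Keep the sizes $N_1,N_2,N_3$ fixed, and choose a triple that maximizes $E$. It exists by compactness. If $\theta(1,2)=0$, then $u_1=u_2$ and $E=0$, and the same applies to $\theta(2,3)$. Thus both angles lie strictly between $0$ and $\theta(1,3)<\pi/2$, and

$$\lambda=\frac{\cot\theta(1,2)}{\cot\theta(1,3)}>1,\qquad\lambda'=\frac{\cot\theta(2,3)}{\cot\theta(1,3)}>1.$$

Write the triple as an array with three rows. The letter $a$ has the column $(x,y,z)=((u_1)_a,(u_2)_a,(u_3)_a)$. With $k(x,z)=(x+z)\ln(x+z)-x\ln x-z\ln z$, we have

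$$G(u_i,u_j)=k(N_i,N_j)-\sum_ak\big((u_i)_a,(u_j)_a\big). \tag{5}$$

Near the maximizer, each angle is a smooth function of the corresponding value of $G$, with derivative $\beta\cot\theta$. Consider a perturbation that preserves the sizes. It changes $E$ by $\beta\cot\theta(1,3)$ times the change in the sum over the columns of

$$F(x,y,z)=\lambda k(x,y)+\lambda'k(y,z)-k(x,z),$$

up to an error that is quadratic in the changes of the three values of $G$.

*Step 1: every nonzero column has three positive entries.* We have $k(\varepsilon,0)=0$, and $k(\varepsilon,z)=\varepsilon\ln(1/\varepsilon)+O(\varepsilon)$ for $z>0$. Suppose that a nonzero column has a zero entry.

- If $y=0$, raising $y$ to $\varepsilon$ increases $F$ by at least $\varepsilon\ln(1/\varepsilon)+O(\varepsilon)$.
- If $y>0$ and $x=0$, raising $x$ to $\varepsilon$ increases $F$ by at least $(\lambda-1)\varepsilon\ln(1/\varepsilon)+O(\varepsilon)$.
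- The case $y>0$, $z=0$ is symmetric.

The mass $\varepsilon$ can be taken from a positive entry of the same row, which changes $F$ in that column by $O(\varepsilon)$. The quadratic error is $O(\varepsilon^2\ln^2\varepsilon)$. So $E$ increases for small $\varepsilon$, contradicting maximality.

*Step 2: the nonzero columns lie on at most two rays.* Mass can be moved in either direction between nonzero columns, so $\nabla F$ is the same at all of them. Put

$$T=\frac{x}{x+z},\qquad U=\frac{x}{x+y},\qquad V=\frac{z}{y+z}.$$

Then

$$\partial_xF=\ln T-\lambda\ln U,\qquad\partial_zF=\ln(1-T)-\lambda'\ln V,$$

$$\partial_yF=-\lambda\ln(1-U)-\lambda'\ln(1-V).$$

The first two expressions give constants $C,C'>0$ such that every nonzero column satisfies

$$U=CT^{1/\lambda},\qquad V=C'(1-T)^{1/\lambda'}. \tag{6}$$

In particular, $T$ determines the ray of the column.

Now regard (6) as defining functions of $T$, on the open interval $I\subset(0,1)$ where both are less than $1$. On $I$, put $\Psi=-\lambda\ln(1-U)-\lambda'\ln(1-V)$. The expression for $\partial_yF$ shows that $\Psi$ takes the same value at all the nonzero columns. Moreover,

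$$\Psi'(T)=\frac{U}{T(1-U)}-\frac{V}{(1-T)(1-V)}.$$

At a column, both fractions equal $(x+z)/y$, so $\Psi'$ vanishes there. If there were three different rays, Rolle's theorem would give two further zeros of $\Psi'$, making five in all.

Every zero of $\Psi'$ is a zero of

$$g(T)=\frac{T(1-U)}{U}-\frac{(1-T)(1-V)}{V}=\frac{T^{\zeta}}{C}-\frac{(1-T)^{\zeta'}}{C'}+1-2T,$$

where $\zeta=1-1/\lambda$ and $\zeta'=1-1/\lambda'$ belong to $(0,1)$. But

$$g'''(T)=\frac{\zeta(1-\zeta)(2-\zeta)}{C}\,T^{\zeta-3}+\frac{\zeta'(1-\zeta')(2-\zeta')}{C'}\,(1-T)^{\zeta'-3}>0.$$

So $g$ has at most three zeros, which proves the step.

*Step 3: reduction to two letters.* Add together the columns on each ray. Since $k$ is homogeneous, (5) shows that the three values of $G$ are unchanged, and so are the sizes. We obtain a triple on two letters with $E>0$, contradicting the case $q=2$. □

The EDC allows penalty sequences of arbitrary shape, so one may hope to do better with a sequence that is not a multiple of the logarithm. The next theorem excludes this.

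**Theorem 4.** *Let $\mathrm{pen}(N)\ge0$ be any sequence, and take $\beta=1$, as in (2).*

*i. If $h_{\rm pen}$ is metric, then $\liminf_{N\to\infty}\mathrm{pen}(N)/\ln N\ge1/2$.*

*ii. If $h_{\rm pen}$ is spherical, then $\mathrm{pen}(N)\ge c_q\ln N-C$ for some constant $C$ and all $N$.*

*The sequences $\frac12\ln N$ and $c_q\ln N$, respectively, attain these bounds.*

**Proof.** i. Fix $0<c<1/2$ and put $f(N)=\mathrm{pen}(N)-c\ln N$, so that $f(N)\ge-c\ln N$. By Proposition 4 with $r=1$, there are $\epsilon$ and $M_0$ such that

$$f(M)\ge\tfrac12f(2N)+\tfrac12f(2N')\qquad(M\ge M_0), \tag{7}$$

where $N=\lfloor(1-\epsilon)M/2\rfloor\ge1$ and $N'=M-N$.

Consider the random walk that moves from $M$ to $2N$ or to $2N'$ with equal probabilities. It is a positive martingale. Start it at $M\in[M_0,R]$ and stop it when it leaves this interval. This happens almost surely, because each downward step multiplies the position by at most $1-\epsilon$.

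The stopped walk is bounded by $2R$, and it exits above $R$ with probability at most $M/R$. By (7) and optional stopping,

$$f(M)\ge-c\ln M_0-\frac MR\,c\ln(2R).$$

Letting $R\to\infty$ gives $\mathrm{pen}(M)\ge c\ln(M/M_0)$. Since $c<1/2$ was arbitrary, i follows.

ii. After a diagonal rescaling, the hypothesis says that $e^{S(u+u')}$ is a positive semidefinite kernel on count vectors. For a word $x$, let $u(x)$ be its vector of letter counts. Put

$$Z(N)=\sum_{x\in\Delta^N}e^{S(u(x))}=e^{-\mathrm{pen}(N)}C_N,\qquad C_N=\sum_{x\in\Delta^N}e^{\ell(u(x))}.$$

Here $C_N$ is Shtarkov's sum [18]. Summing the kernel over $\Delta^N\times\Delta^{N'}$ gives $Z(N+N')$. Therefore, by the Cauchy–Schwarz inequality,

$$Z(N+N')^2\le Z(2N)\,Z(2N'). \tag{8}$$

In particular, $j\mapsto Z(2j)$ is log-convex. The words with given letter counts contribute at most $1$ to $C_N$, so $Z(N)\le C_N\le(N+1)^q$. A log-convex sequence of polynomial growth is nonincreasing. Using (8) again for the odd indices, we conclude that $Z$ is bounded.

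It remains to recall why $C_N\ge\kappa N^{c_q}$ for some $\kappa>0$. In (4) with the penalty $c_q\ln x$, the functions $A$ and $B$ decrease to positive limits, by Stirling's formula. The sum of the gamma quotient over all the words of length $N$ is the total mass of the Dirichlet measure, which does not depend on $N$. This gives the bound on $C_N$, and hence $e^{-\mathrm{pen}(N)}N^{c_q}$ is bounded.

The last assertion follows from Theorems 2 and 3. □

**Remark 1.** *By Theorem 4, no penalty of order $\ln\ln N$ is metric, whatever its constant. The power penalties considered in [3] are spherical for $\beta=1$ when their constant is large enough. Indeed, $\kappa N^\eta$ with $0<\eta<1$ has $\rho(t)=\kappa\eta\,t^{-\eta}/\Gamma(1-\eta)$. Since $\min\{c_q,1/t\}\le c_q^{1-\eta}t^{-\eta}$, Theorem 1 applies whenever $\kappa\ge\Gamma(1-\eta)\,c_q^{1-\eta}/\eta$.*

The spherical threshold also has a Bayesian meaning.

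**Corollary 2.** *Let $c=(q-1)/\alpha$. A positive measure $\mu$ on $[0,\infty)^q$ satisfying $e^{\ell(u)}|u|^{-c}=\int p^u\,d\mu$ for all count vectors $u$ exists if and only if $\alpha\le2$. In that case $\mu$ can be taken on the substochastic vectors and, for every sample and partition,*

$$\exp\sum_i\{\ell(u_i)-c\ln N_i\}=\int\prod_{t=o+1}^np^{(i_t)}_{x_t}\,\prod_id\mu(p^{(i)}),$$

*where $i_t$ is the index of the part containing $x_{t-o}^{t-1}$.*

**Proof.** Existence is Theorem 1, and the displayed formula is the product of (3) over the visited parts. Conversely, such a measure makes $b^c$ spherical for $\beta=1$, as in Corollary 1. Theorem 2 then gives $c\ge c_q$. □

The right side is the marginal likelihood of a partition Markov model in which the chain may be killed at each step. The prior from Theorem 1 is improper, but it does not depend on $n$, on the order or on the partition.

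Finally, we check that the corrected angle can replace $\delta_{\mathcal P}$ in the merging algorithm. The consistency argument is the usual one for the EDC [1,5].

**Proposition 5.** *Let $h=b^c$ with $c\ge1/2$, fix $\beta>0$, and put $t_n=\arccos e^{-\beta/v_n}$.*

*i. If $\theta(i,j)<t_n$, then merging $\Gamma_i$ and $\Gamma_j$ increases the EDC. The converse holds when $N_i=N_j$.*

*ii. Let the chain be irreducible on $\Omega$, of fixed order, and assume (1). Eventually almost surely, for every good partition, $\theta(i,j)<t_n$ if and only if $\Gamma_i$ and $\Gamma_j$ have the same transition law. Hence, starting from single states and merging such pairs in any order ends at the minimal partition.*

**Proof.** The inequality $\theta(i,j)<t_n$ is equivalent to

$$\delta_{\mathcal P}(i,j)+\frac{c\,v_n}{\beta}\ln\frac1{b(N_i,N_j)}<1.$$

The added term is nonnegative and vanishes for equal sizes, which proves i.

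In ii, the added term tends to zero, since $v_n\to0$ and $N_i/N_j$ has a finite positive limit. If the two laws differ, then $G(u_i,u_j)/n$ has a positive limit, so $\delta_{\mathcal P}(i,j)\to\infty$. If both equal $p$, then, with $D$ denoting relative entropy,

$$G(u_i,u_j)\le N_iD(\hat u_i\|p)+N_jD(\hat u_j\|p).$$

The letters following successive visits to either part are independent with law $p$. By the law of the iterated logarithm, the right side is $O(\ln\ln n)$ almost surely, so $\delta_{\mathcal P}(i,j)\to0$. There are only finitely many partitions, and ii follows. □

## 3. Application

We return to the dengue sequence OQ706226 studied in [3], with $q=4$, $o=3$ and $n=10{,}697$. Table 9 of [3] reports a fit with $\alpha=2$, $\gamma$ the identity and $w_n=\ln\ln n$, and we consider three of its parts.

That table gives transition probabilities rather than counts. The vectors in Table 1 below are reconstructed from it, and they reproduce the published probabilities to all five decimals. Their scale was fixed by agreement with Tables 2, 4 and 6 of [3].

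**Table 1.** Reconstructed count vectors.

| Part | a | c | g | t | Size |
|---|---|---|---|---|---|
| $\Gamma_3$ | 660 | 328 | 476 | 240 | 1704 |
| $\Gamma_7$ | 263 | 288 | 443 | 382 | 1376 |
| $\Gamma_8$ | 23 | 39 | 56 | 16 | 134 |

Table 2 compares the direct passage from $\Gamma_3$ to $\Gamma_7$ with the passage through $\Gamma_8$.

**Table 2.** Rounded dissimilarities between the parts of Table 1. The angles use $\beta=1/100$.

| | $(3,7)$ | $(3,8)$ | $(8,7)$ | Triangle inequality |
|---|---|---|---|---|
| $G$ | 89.0 | 16.1 | 10.6 | fails |
| $\delta_{\mathcal P}$ | 26.6 | 4.8 | 3.2 | fails |
| $\sqrt{\delta_{\mathcal P}}$ | 5.16 | 2.20 | 1.78 | fails |
| $\theta$, $c=0$ | 1.15 | 0.55 | 0.45 | fails |
| $\theta$, $c=1/2$ | 1.15 | 0.91 | 0.83 | holds |
| $\theta$, $c=3/2$ | 1.15 | 1.25 | 1.17 | holds |

The rarely visited part $\Gamma_8$ is cheap to merge with either of the others, so it acts as a shortcut between two well-separated parts. Taking a square root does not remove the shortcut, and neither does passing to an uncorrected angle. The size correction removes it, while barely changing the angle between the two parts of similar size.

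For DNA, Theorem 3 guarantees the triangle inequality from $c=1/2$. Theorem 2 guarantees a positive semidefinite matrix from $c=3/2$, which is the BIC value.

## 4. Conclusions

The dissimilarity $\delta_{\mathcal P}$ decides mergers correctly, but it is not a metric. Charging each part $c\ln N$ for its own visits produces an angle that is always a metric exactly when $c\ge1/2$, and always spherical exactly when $c\ge(q-1)/2$. In the parametrization $c=(q-1)/\alpha$, these conditions read $\alpha\le2(q-1)$ and $\alpha\le2$.

The BIC correction is the smallest spherical ratio correction, and $\alpha\le2$ is also the exact condition for the Bayesian representation in Corollary 2. Under the assumptions of Proposition 5, the corrected merging rule remains strongly consistent.

Two finer questions remain open. First, for $4\le m\le q$, Proposition 4 and Corollary 1 place the least exponent that makes $K$ positive semidefinite on every $m$ parts between $(m-2)/2$ and $(q-1)/2$. We have not determined it. Second, Theorems 3 and 4 identify the least exponent and the least penalty growth for the triangle inequality, but they do not describe all the metric ratio corrections.
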